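\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Efficient and Consumer-Optimal\\ Non-Discriminatory Pricing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist with zero cost prices a segmented market, and every protected group must face the same distribution of prices. For finitely many groups whose values are ordered by likelihood ratio, we show that some segmentation makes trade efficient if and only if an explicit family of inequalities holds. Otherwise part of the lowest-value group is excluded, whatever the seller knows. With two groups, the same inequalities decide whether the consumer-optimal outcome of Bergemann, Brooks and Morris is attainable, provided that the low-value group's population share times its largest demand elasticity, up to the other group's monopoly price, is below one. This constant cannot be raised. For two exponential groups no elasticity bound is needed: the outcome is attainable exactly when the ratio of mean values is at most $2/\alpha$, where $\alpha$ is the share of the high-value group.
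\end{abstract}

\section{Introduction}

\paragraph{Motivation}
One case for letting sellers use consumer data is that it can open a market to people whom a uniform price excludes. Bergemann, Brooks and Morris (2015) give this case its strongest form. Every market has a segmentation under which a profit-maximizing seller serves everyone and still earns only the uniform monopoly profit. Consumers then receive the entire gain from segmentation.

Disparate-impact rules restrict which segmentations may be used, because they require prices to be distributed identically across protected groups. Strack and Yang (2025) solve the problem of a fully informed seller under this constraint and find that she typically excludes some low-value consumers. Could a regulator or platform avoid this loss by controlling the seller's information? In their Section~5.2, Strack and Yang compute the attainable welfare outcomes in an example. They leave open a general description, and single out the question of when the consumer-optimal outcome survives the constraint.

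\paragraph{Results}
We work in the setting of that question, with zero cost and groups ordered by likelihood ratio. Theorem~\ref{thm:eff} determines, for any finite number of groups, exactly when efficient trade is attainable. For two groups with demand curves $D_l$ and $D_h$, and a share $\alpha$ of $h$-consumers, the condition is
\begin{equation}\label{eq:two}
D_h(b)\le\frac{1}{\alpha b}\int_0^{\alpha b}D_l(t)\,dt\qquad\text{for all }b>0 .
\end{equation}
Each segment must contain a share $\alpha$ of $h$-consumers. A segment with a low price therefore needs $h$-consumers with low values, or the seller would raise the price and sell to group $h$ alone. Condition \eqref{eq:two} says that there are enough of them. When it fails, the size of the failure is a lower bound on the share of $l$-consumers excluded, under every information structure.

Theorem~\ref{thm:co} concerns the consumer-optimal outcome with two groups. Suppose that the elasticity of $D_l$ is bounded by a number below $1/(1-\alpha)$ at prices up to group $h$'s monopoly price. Then \eqref{eq:two} is also necessary and sufficient for that outcome. So either no efficient outcome is attainable, or efficiency is compatible with every profit between the uniform monopoly profit and the mean value of group $l$. Proposition~\ref{prop:sharp} shows that the equivalence fails for every elasticity bound above $1/(1-\alpha)$.

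Two further results need no elasticity bound. Theorem~\ref{thm:many} gives a sufficient condition for the consumer-optimal outcome with any finite number of groups. Proposition~\ref{prop:families} gives exact thresholds for two exponential groups, and for two lognormal groups with a common log-variance.

We do not describe the inefficient part of the welfare set. Outside the cases just listed, there remains a gap between our necessary and our sufficient condition for the consumer-optimal outcome.

\paragraph{Related Literature}
The model and the question are due to Strack and Yang (2025). Their seller's problem is an optimal transport between two groups, so each segment can be taken to be a pair of consumers. Here a segment may need many values, mixed so that the seller is willing to charge the lowest one. From Bergemann, Brooks and Morris (2015) we take the use of unit-elastic demand for this purpose, and the idea of removing segments one at a time.

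Other work asks how their surplus triangle changes when information is noisy (Cummings et al.\ 2020; Deng et al.\ 2026), when a privacy mechanism masks segments (Fallah et al.\ 2024), or when prices must lie in an interval (Munagala, Shen and Xu 2024). Banerjee et al.\ (2024) study fairness among consumers with different values. Cohen, Elmachtoub and Lei (2022) and Kallus and Zhou (2021) study fairness across groups for a seller whose information is given.

A non-discriminatory price is a privacy-preserving signal (Strack and Yang 2024), and it forms a pair of private private signals with the protected characteristic (He, Sandomirskiy and Tamuz 2021). Our necessary condition uses the bound of Dall'Aglio (1959) for overlapping marginals; see Durante, Klement and Quesada-Molina (2007). For sufficiency we use iterative proportional fitting (Deming and Stephan 1940; Csisz\'ar 1975), total positivity (Karlin 1968), and the comparison of distributions by supermodular functions (Tchen 1980).

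Section~\ref{sec:model} sets out the model. Section~\ref{sec:eff} treats efficiency and Section~\ref{sec:welfare} the consumer-optimal outcome. Section~\ref{sec:ext} contains extensions, Section~\ref{sec:sketch} outlines the main proofs, and Section~\ref{sec:con} concludes. Full proofs are in the Appendix.

\section{Model}\label{sec:model}

A monopolist with zero cost faces a unit mass of consumers with unit demand.

\paragraph{Consumer Types}
A consumer has a value $v>0$ and a protected characteristic $\theta\in\{1,\dots,n\}$, where $n\ge2$. Group $\theta$ has share $\alpha_\theta>0$, a value distribution $F_\theta$ with finite mean, and demand $D_\theta(x):=\PP[v\ge x\mid\theta]$. Throughout, groups are ordered by likelihood ratio: the $F_\theta$ have densities $f_\theta$ with respect to a common measure, and
\[
f_\theta(v')f_{\theta'}(v)\le f_\theta(v)f_{\theta'}(v')\qquad\text{for }\theta<\theta',\ v<v' .
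\]
Atoms and unequal supports are allowed. When $n=2$ we call the groups $l$ and $h$, and write $\alpha$ for the share of $h$. Define
\[
s_k:=\PP[\theta\ge k],\qquad R_k(x):=x\,\PP[v\ge x,\ \theta\ge k].
\]
Then $R:=R_1$ is the revenue from a uniform price, and $r^\star:=\max_xR(x)$ is the uniform monopoly profit.

\paragraph{Pricing Rules}
A pricing rule is a random variable $p\ge0$, jointly distributed with $(v,\theta)$. A consumer buys if $v\ge p$. Consumers who face the same price form a segment.

\begin{definition}
A pricing rule is \emph{non-discriminatory} if $p$ is independent of $\theta$. It is \emph{implementable} if, in addition, $p$ maximizes $x\,\PP[v\ge x\mid p]$ over $x$, almost surely. It is \emph{efficient} if $v\ge p$ almost surely.
\end{definition}

This is the notion of Strack and Yang (2025, Section~5.2), after merging segments that share a price. Every implementable rule has $p>0$ almost surely and earns at least $r^\star$. We say that \emph{the consumer-optimal outcome is attainable} if some efficient implementable rule earns exactly $r^\star$.

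\begin{remark}[A Regulated Seller with Arbitrary Information]\label{rem:info}
Suppose the seller observes any signal about $(v,\theta)$ and chooses her most profitable non-discriminatory rule $p$. Every function of $p$ is also available to her and is non-discriminatory. No such function can earn more, so $p$ is implementable. Conversely, an implementable rule is optimal for a seller who observes only $p$. Implementable rules thus describe all outcomes of the regulation, across all information structures.
\end{remark}

\section{Efficient Non-Discriminatory Pricing}\label{sec:eff}

\subsection{Efficient Pricing as a Matching Problem}

For a price distribution $G$, let $M_G(t):=\int\min\{p,t\}\,G(dp)$. Consider a segment with price $p$ under an implementable rule. A price $b$ raises at most $p$ there, because $p$ is optimal. It raises at most $s_kb$ from groups $k,\dots,n$, because they make up a share $s_k$ of the segment. Averaging over segments gives the following.

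\begin{lemma}\label{lem:nec}
If an implementable rule has price distribution $G$, then
\begin{equation}\label{eq:G}
R_k(b)\le M_G(s_kb)\qquad\text{for all }k\ge1\text{ and }b>0 .
\end{equation}
\end{lemma}

To construct rules, we give each consumer a \emph{ceiling} $d\ge p$ as well as a price. Ceilings have unit-elastic demand within each segment:
\begin{equation}\label{eq:ceil}
\PP[d\ge x\mid p]=\min\{1,p/x\}.
\end{equation}
If $p\le v\le d$ almost surely, then everyone buys and no price raises more than $p$ in the segment. If $p$ is also independent of $\theta$, the rule is efficient and implementable. The next lemma secures the upper bound $v\le d$.

\begin{lemma}\label{lem:ceil}
Let $G$ be a distribution on $(0,\infty)$ that satisfies \eqref{eq:G}. There are random variables $p$ and $d$, jointly distributed with $(v,\theta)$, such that:
\begin{enumerate}
\item[(i)] $p\sim G$, $p$ is independent of $\theta$, and \eqref{eq:ceil} holds;
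\item[(ii)] $v\le d$ almost surely;
\item[(iii)] for every $\theta$ and $0\le a\le b$,
\[
\PP[p\ge a,\ d\le b\mid\theta]\;G([0,b])\le\PP[d\le b\mid\theta]\;G([a,b]).
\]
\end{enumerate}
\end{lemma}

For the lower bound $v\ge p$, we reassign values within each group. This uses a known continuous form of Hall's marriage theorem.

\begin{lemma}[Strassen 1965; Artstein 1983]\label{lem:hall}
Let $[p,d]$ be a random compact interval and $F$ a distribution on the line. Suppose $\PP[p\ge a,\ d\le b]\le F([a,b])$ for all $a\le b$. Then $(p,d)$ can be coupled with $v\sim F$ so that $p\le v\le d$ almost surely.\footnote{The cited results require $\PP[[p,d]\subseteq K]\le F(K)$ for all closed $K$. The inequality passes from closed intervals to open intervals by increasing limits, to open sets by summing over components, and to closed sets by decreasing limits.}
\end{lemma}

\subsection{When Efficiency Is Attainable}

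\begin{theorem}[Efficiency]\label{thm:eff}
An efficient implementable pricing rule exists if and only if
\begin{equation}\label{eq:E}\tag{E}
\PP[v\ge b\mid\theta\ge k]\le\frac1{s_kb}\int_0^{s_kb}D_1(t)\,dt\qquad\text{for all }k\ge2\text{ and }b>0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If \eqref{eq:E} holds, there is such a rule with price distribution $F_1$, under which every consumer in group $1$ pays her value.
\item[(ii)] If the left side of \eqref{eq:E} exceeds the right side by $\delta>0$ for some $k$ and $b$, then every implementable rule excludes at least a share $\delta$ of group $1$.
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:E} uses only the demand curve of the lowest group, however small that group is. With two groups, \eqref{eq:E} is \eqref{eq:two}. It says that $\alpha v_h$ is first-order stochastically dominated by $v_l/U$, where $v_\theta\sim F_\theta$ and $U$ is an independent uniform variable on $[0,1]$.

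By Remark~\ref{rem:info}, the theorem separates two kinds of markets. If \eqref{eq:E} holds, any exclusion caused by a regulated seller can be removed by changing what she knows. If it fails, no policy on the seller's data can remove it.

\section{Welfare Implications}\label{sec:welfare}

\subsection{The Consumer-Optimal Outcome}

Under an efficient non-discriminatory rule, profit is $\EE[p]$ and the surplus of group $\theta$ is $\EE[v\mid\theta]-\EE[p]$. All groups therefore rank efficient outcomes in the same way. The rule in Theorem~\ref{thm:eff}(i) is the worst of them for consumers, since it leaves group $1$ no surplus. We now ask how far profit can be lowered without losing efficiency.

\begin{assumption}\label{ass}
There are two groups. For some maximizer $p_h$ of $xD_h(x)$ and some $\eta<1/(1-\alpha)$, the function $x^\eta D_l(x)$ is nondecreasing on $(0,p_h]$.
\end{assumption}

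The monotonicity says that the elasticity of $D_l$ is at most $\eta$ at prices up to $p_h$. If group $l$ is a fifth of the population, any bound below five is allowed. For comparison, a smooth $D_h$ has elasticity one at $p_h$.

\begin{theorem}[Consumer-Optimal Outcome]\label{thm:co}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(i)] the consumer-optimal outcome is attainable;
\item[(ii)] some implementable rule is efficient;
\item[(iii)] condition \eqref{eq:two} holds.
\end{enumerate}
In that case, the set of profits of efficient implementable rules is $\big[r^\star,\ \EE[v\mid l]\big]$.
\end{theorem}

Thus, under Assumption~\ref{ass}, the constraint leaves the maximal consumer surplus unchanged at $\EE[v]-r^\star$ whenever it permits efficient trade at all.

\subsection{The Role of the Elasticity Bound}

Profit equals $r^\star$ only if the uniform monopoly price is optimal in almost every segment. This can require placing high-value $l$-consumers in cheap segments. When \eqref{eq:two} binds, however, every place for an $l$-consumer in those segments is needed for one with a low value. Assumption~\ref{ass} prevents this conflict, and its constant is the largest that does so.

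\begin{proposition}\label{prop:sharp}
For every $\alpha\in(0,1)$ and $\eta>1/(1-\alpha)$, there is a two-group market in which $x^\eta D_l(x)$ is nondecreasing on $(0,\infty)$ and \eqref{eq:two} holds, but the consumer-optimal outcome is not attainable.
\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{The Consumer-Optimal Outcome with Many Groups}

Let $\overline R$ be the least concave majorant of $R$ on $[0,\infty)$. We show in the Appendix that $\overline R=M_{G^\star}$ for a distribution $G^\star$ with mean $r^\star$.

\begin{theorem}\label{thm:many}
For any $n\ge2$, an efficient implementable rule with price distribution $G^\star$ exists if and only if
\begin{equation}\label{eq:C}
R_k(b)\le\overline R(s_kb)\qquad\text{for all }k\ge2\text{ and }b>0 .
\end{equation}
In particular, the consumer-optimal outcome is attainable whenever \eqref{eq:C} holds.
\end{theorem}

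The necessary condition \eqref{eq:E} has the same form as \eqref{eq:C}, with $\int_0^tD_1$ in place of $\overline R(t)$.

\subsection{Exponential and Lognormal Values}

\begin{proposition}\label{prop:families}
Suppose there are two groups, and let $\gamma:=\EE[v\mid h]/\EE[v\mid l]$.
\begin{enumerate}
\item[(i)] If values are exponential in each group, then efficiency and the consumer-optimal outcome are each attainable if and only if $\gamma\le2/\alpha$.
\item[(ii)] If log values are normal in each group with a common variance, then each is attainable if and only if $\gamma\le1/\alpha$.
\end{enumerate}
\end{proposition}

Part (i) qualifies an observation in the June 2025 version of Strack and Yang (2025), which reports that the consumer-optimal corner is reached in their parametric example. That example includes exponential values with means $1$ and $10$ and $\alpha=1/4$. Since $10>8$, efficiency is not attainable there. Taking $b=4$ in Theorem~\ref{thm:eff}(ii), every implementable rule excludes at least a share $e^{-0.4}-(1-e^{-1})>0.038$ of group $l$.

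\section{A Proof Sketch for Theorem \ref{thm:eff} and Theorem \ref{thm:co}}\label{sec:sketch}

Lemma~\ref{lem:ceil} asks for a distribution with three given marginals, those of $(p,d)$, $(v,\theta)$ and $(p,\theta)$. We fit them in turn. The likelihood ratio order keeps the multiplier on $(v,\theta)$ supermodular throughout, so the procedure can fail only if an inequality in \eqref{eq:G} fails. The resulting distribution also has property (iii). When $G=F_1$, this property verifies Hall's condition in every group, which gives Theorem~\ref{thm:eff}.

For Theorem~\ref{thm:co}, we discretize values and remove segments so that the uniform monopoly profit of the remaining market falls by the revenue removed. The remainder must keep the likelihood ratio order, the elasticity bound and \eqref{eq:two}. If \eqref{eq:two} has slack, we remove a small segment. If it binds at some $b$, we remove all segments with prices below $\alpha b$ at once. This uses up every $h$-consumer with a value below $b$. The elasticity bound then ensures that the seller cannot gain by pricing the remainder below $b$.

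\section{Conclusion}\label{sec:con}

For groups ordered by likelihood ratio and zero cost, condition \eqref{eq:E} decides whether equal price distributions are compatible with efficient trade. With two groups, under Assumption~\ref{ass} or in the families of Proposition~\ref{prop:families}, it also decides whether consumers can receive all the gains from segmentation. The best outcome for consumers when \eqref{eq:E} fails remains open, as does the case in which some values lie below cost.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46.
\item Banerjee, S., K. Munagala, Y. Shen and K. Wang (2024). Fair price discrimination. \emph{Proceedings of SODA}.
\item Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105.
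\item Cohen, M., A. Elmachtoub and X. Lei (2022). Price discrimination with fairness constraints. \emph{Management Science} 68.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3.
\item Cummings, R., N. Devanur, Z. Huang and X. Wang (2020). Algorithmic price discrimination. \emph{Proceedings of SODA}.
\item Dall'Aglio, G. (1959). Sulla compatibilit\`a delle funzioni di ripartizione doppia. \emph{Rendiconti di Matematica} 18.
\item Deming, W. E. and F. Stephan (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Annals of Mathematical Statistics} 11.
\item Deng, Y., Y. Li, W. Tang and H. Zhang (2026). The limits of price discrimination with a Bayesian seller. arXiv:2607.12615.
\item Durante, F., E. P. Klement and J. J. Quesada-Molina (2007). Copulas: compatibility and Fr\'echet classes. arXiv:0711.2409.
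\item Fallah, A., M. Jordan, A. Makhdoumi and A. Malekian (2024). The limits of price discrimination under privacy constraints. arXiv:2402.08223.
\item He, K., F. Sandomirskiy and O. Tamuz (2021). Private private information. arXiv:2112.14356.
\item Kallus, N. and A. Zhou (2021). Fairness, welfare, and equity in personalized pricing. \emph{Proceedings of FAccT}.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Munagala, K., Y. Shen and R. Xu (2024). The limits of interval-regulated price discrimination. arXiv:2406.06023.
\item Strack, P. and K. H. Yang (2024). Privacy-preserving signals. \emph{Econometrica} 92.
\item Strack, P. and K. H. Yang (2025). Non-discriminatory personalized pricing. arXiv:2506.20925.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.
\item Tchen, A. (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability} 8.
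\item Topkis, D. (1998). \emph{Supermodularity and Complementarity}. Princeton University Press.
\end{list}}

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

A nonnegative kernel $K$ is TP$_2$ if $K(x,y')K(x',y)\le K(x,y)K(x',y')$ whenever $x<x'$ and $y<y'$. It is RR$_2$ if the reverse inequality holds. By the composition formula (Karlin 1968), the matrix product of two TP$_2$ kernels is TP$_2$, and that of a TP$_2$ and an RR$_2$ kernel is RR$_2$. In particular, pooling either variable into intervals preserves TP$_2$.

\subsection{Proofs of the Main Results}

We use the following finite statement, proved in Section~\ref{app:aux}.

\begin{alemma}\label{lem:fit}
Let $\nu$ be a TP$_2$ distribution of $(p,d)$ and $\mu$ a TP$_2$ distribution of $(\theta,v)$, both finitely supported. Put $s_k=\mu(\theta\ge k)$, and suppose that
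\begin{equation}\label{eq:cut}
\mu(\theta\ge k,\ v\ge b)\le\EE_\nu\big[\min\{s_k,\ \nu(d\ge b\mid p)\}\big]\qquad\text{for all }k,b .
\end{equation}
Then there is a distribution of $(p,d,\theta,v)$ with marginals $\nu$ and $\mu$ under which $p$ and $\theta$ are independent, $v\le d$, and $(p,d)$ is TP$_2$ conditional on each $\theta$.
\end{alemma}

\begin{proof}[Proof of Lemma~\ref{lem:ceil}]
Let $p\sim G$ and let $d$ satisfy \eqref{eq:ceil}. The conditional density $pd^{-2}\one\{d\ge p\}$ is TP$_2$. Round $p,d,v$ down to the grid $\{0,1/N,2/N,\dots,N\}$, obtaining $\hat p,\hat d,\hat v$. Both $(\hat p,\hat d)$ and $(\theta,\hat v)$ are TP$_2$. For a grid point $b>0$, \eqref{eq:G} and Jensen's inequality give
\[
\PP[\theta\ge k,\ \hat v\ge b]\le\EE\big[\min\{s_k,\PP[d\ge b\mid p]\}\big]\le\EE\big[\min\{s_k,\PP[\hat d\ge b\mid\hat p]\}\big].
\]
So Lemma~\ref{lem:fit} applies. Under the distribution it provides, $\PP[\hat d\le b\mid\hat p,\theta]$ is nonincreasing in $\hat p$ and vanishes for $\hat p>b$. Its average over $\hat p\in[a,b]$ is therefore at most its average over $\hat p\in[0,b]$. This is (iii) for the rounded variables.

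These distributions are tight, so take a weak limit along a subsequence as $N\to\infty$. It satisfies (i) and (ii). It satisfies (iii) when $a$ and $b$ are not atoms of $G$, because $d$ is atomless. Approximating $a$ from below and $b$ from above gives (iii) in general.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $p$ be implementable and put $t=s_kb$. We have $\min\{p,t\}\le\min\{v,t\}+t\one\{v<p\}$. Since $p$ is independent of $\theta$, Lemma~\ref{lem:nec} gives
\[
R_k(b)\le\EE[\min\{p,t\}\mid\theta=1]\le\int_0^tD_1+t\,\PP[v<p\mid\theta=1].
\]
Dividing by $t$ proves (ii) and the necessity of \eqref{eq:E}.

Now assume \eqref{eq:E} and take $G=F_1$. Then \eqref{eq:G} holds for $k\ge2$. It holds for $k=1$ as well, since
\[
R(b)=R_2(b)+\alpha_1bD_1(b)\le\int_0^{s_2b}D_1+\int_{s_2b}^bD_1 .
\]
Take $(p,d)$ from Lemma~\ref{lem:ceil}, and fix $\theta$ and $0\le a\le b$. If $F_1([0,b])>0$, then
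\[
\PP[p\ge a,\ d\le b\mid\theta]\le\PP[d\le b\mid\theta]\,\frac{F_1([a,b])}{F_1([0,b])}\le F_\theta([0,b])\,\frac{F_1([a,b])}{F_1([0,b])}\le F_\theta([a,b]).
\]
The three steps use Lemma~\ref{lem:ceil}(iii), $v\le d$, and the likelihood ratio order. If $F_1([0,b])=0$, the left side is zero. By Lemma~\ref{lem:hall}, values can be reassigned within each group so that $p\le v\le d$, without changing the distribution of $(p,d,\theta)$. The resulting rule is efficient and implementable. In group $1$, $p\le v$ and both have distribution $F_1$, so $p=v$.
\end{proof}

For Theorem~\ref{thm:co} we first state a finite version. Fix a finite set $V\subset(0,\infty)$ with least element $v_0$, a point $z\in V$, a share $\beta\in(0,1)$, and $\eta\ge1$ with $(1-\beta)\eta\le1$. For a pair $m=(m_l,m_h)$ of nonnegative measures on $V$, let $|m|$ be its total mass, and write
\[
Q_\theta^m(x):=m_\theta([x,\infty)),\qquad Q^m:=Q_l^m+Q_h^m,\qquad r(m):=\max_{x\in V}xQ^m(x).
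\]
Call $m$ a \emph{market} if $m_h(V)=\beta|m|$. A \emph{segment at price} $p\in V$ is a market $w$ carried by $[p,\infty)$ with $r(w)=p|w|$. A market is \emph{admissible} if:
\begin{enumerate}
\item[(a)] $m_l(v')m_h(v)\le m_l(v)m_h(v')$ whenever $v<v'$;
\item[(b)] $bQ_h^m(b)\le\sum_v\min\{v,\beta b\}\,m_l(v)/(1-\beta)$ for all $b\in V$;
\item[(c)] $z$ maximizes $xQ_h^m(x)$;
\item[(d)] $x^\eta Q_l^m(x)$ is nondecreasing on $V\cap(v_0,z]$.
\end{enumerate}

\begin{alemma}\label{lem:peel}
Every admissible market $m$ is a sum of segments $w_p$ at prices $p\in V$, with $\sum_pp|w_p|\le r(m)$.
\end{alemma}

\begin{proof}[Proof of Theorem~\ref{thm:co}]
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:eff}. Assume (iii). We may take $\eta\ge1$. For small $\delta>0$, let
\[
V=\{p_h(1+\delta)^j:j\in\mathbb Z,\ |j|\le\delta^{-2}\},\qquad z=p_h,\qquad\beta=\frac{\alpha}{1+\delta}.
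\]
Then $(1-\beta)\eta\le1$. Round each value down to $V$, raising values below $v_0$ to $v_0$. Call the result $\hat v$, and let $m$ consist of the two rounded distributions with weights $1-\beta$ and $\beta$.

Rounding preserves the likelihood ratio order and leaves each group's demand unchanged on $V\setminus\{v_0\}$. This gives (a) and (d), and gives (c) once $v_0$ is small. For $b\in V$ we have $\min\{\hat v,\beta b\}\ge\min\{v,\alpha b\}/(1+\delta)$. So (b) follows from \eqref{eq:two} for $b>v_0$, and it is trivial for $b=v_0$. Finally, $r(m)\le r^\star$ once $v_0\le r^\star$, because $\beta<\alpha$ and $D_l\le D_h$.

Lemma~\ref{lem:peel} yields a price $p$, independent of $\theta$, with $p\le\hat v$, $\EE[p]\le r^\star$ and $\PP[\hat v\ge x\mid p]\le p/x$. By the last inequality, we can add a uniform variable $U$, independent of $p$, such that $\hat vU\le p$. Take a weak limit along a subsequence as $\delta\to0$. In the limit $(v,\theta)$ has its original distribution, $p$ is independent of $\theta$, $U$ is independent of $p$, and $vU\le p\le v$. Thus $d=p/U$ is a ceiling, and the rule is efficient and implementable. By Fatou's lemma its profit is at most $r^\star$, which proves (i).

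Every efficient implementable rule has $r^\star\le\EE[p]=\EE[p\mid l]\le\EE[v\mid l]$. Both endpoints are attained, by (i) and Theorem~\ref{thm:eff}(i). Choosing between these two rules by an independent coin preserves efficiency and implementability, and gives every profit in between.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The convex function $K(x):=\alpha x+(1-\alpha)x^{1-\eta}$ has $K(1)=1$ and $K'(1)<0$. Choose $b\in(1,1/\alpha)$ with $K(b)<1$. Let $\PP[Z\ge x]=x^{-\eta}$ for $x\ge1$, and let $Y$ be uniform on an interval $[y_1,y_2]\subset(\alpha,\alpha b)$. Put $\zeta:=\varepsilon\,\EE[1-Y/(\alpha b)]$ and
\[
F_l:=\varepsilon\,\mathrm{Law}(Y)+(1-\varepsilon)\,\mathrm{Law}(Z),\qquad
F_h:=\zeta\,\mathrm{Law}(Z\mid Z<b)+(1-\zeta)\,\mathrm{Law}(Z\mid Z\ge b).
\]
For small $\varepsilon>0$, the likelihood ratio order holds and $x^\eta D_l(x)$ is nondecreasing.

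At $x\le b$, condition \eqref{eq:two} reads $1-D_h(x)\ge\varepsilon\,\EE[(1-Y/(\alpha x))^+]$. Both sides vanish for $x\le1$ and equal $\zeta$ at $b$. In between, the left side is concave and the right side convex in $1/x$, so the inequality holds. It holds for $x>b$ because $xD_h(x)$ decreases there.

Let $p$ be efficient and implementable. Lemma~\ref{lem:nec} and equality at $b$ give $\EE[\min\{p,\alpha b\}\mid l]\ge\EE[\min\{v,\alpha b\}\mid l]$. Since $p\le v$, the two minima agree almost surely in group $l$. Hence $p\in[y_1,y_2]$ with probability $\varepsilon$, and the $l$-consumers in those segments have $v=p$.

As $\varepsilon\to0$, $R$ converges uniformly to a continuous function that equals $x$ on $[0,1]$, equals $K$ on $[1,b]$, and then decreases. Its unique maximizer is $1$. So for small $\varepsilon$, a uniform monopoly price $x^\star$ lies in $(y_2,y_1/\alpha)$. In the segments just identified, $x^\star$ raises at most $\alpha x^\star<y_1\le p$. In all others it raises at most $p$. Therefore $\EE[p]>r^\star$.
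\end{proof}

\subsection{Proofs of the Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Restrict each variable to its support. Suppose first that $\nu$ and $\mu$ are strictly positive, and let $\iota$ be the product of the marginals of $p$ and $\theta$. By \eqref{eq:cut} with the lowest $k$, $d$ stochastically dominates $v$. So $\min v\le\min d$ and $\max v\le\max d$, and every denominator below is positive.

\medskip\noindent\emph{Step 1: Fitting the marginals.}
Consider probability distributions
\[
T=A(p,d)\,B(\theta,v)\,C(p,\theta)\,\one\{v\le d\},
\]
where $A,B,C$ are positive, $A$ and $B$ are TP$_2$, and $C$ is RR$_2$. Start with constant factors and repeat the following updates cyclically:
\begin{gather*}
A\leftarrow\frac{\nu(p,d)}{\sum_{\theta,v}C(p,\theta)B(\theta,v)\one\{v\le d\}},\qquad
B\leftarrow\frac{\mu(\theta,v)}{\sum_{p,d}C(p,\theta)A(p,d)\one\{v\le d\}},\\
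C\leftarrow\frac{\iota(p,\theta)}{\sum_{d,v}A(p,d)\one\{v\le d\}B(\theta,v)} .
\end{gather*}
Each update makes one marginal of $T$ equal its target. The kernel $\one\{v\le d\}$ is TP$_2$. By the composition formula, the first two denominators are RR$_2$ and the third is TP$_2$. So $A$ and $B$ remain TP$_2$, and $C$ remains RR$_2$.

\medskip\noindent\emph{Step 2: A bound.}
We claim that throughout the iteration
\[
J:=\EE_\nu[\log A]+\EE_\mu[\log B]+\EE_\iota[\log C]\le0 .
\]
Let $L(\theta,x):=\max_{v\le x}\log B(\theta,v)$, for $x$ in the support of $v$ or of $d$. It is nondecreasing in $x$. It is also supermodular, since partial maximization over a sublattice preserves supermodularity (Topkis 1998). Thus $L$ is a function of $\theta$ plus a nonnegative combination of indicators $\one\{\theta\ge k,\ x\ge b\}$.

Let $\PP^*$ be the distribution under which $(p,d)\sim\nu$, $(p,\theta)\sim\iota$, and $\theta$ and $d$ are comonotone given $p$. Then $\PP^*[\theta\ge k,\ d\ge b]$ is the right side of \eqref{eq:cut}. Hence
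\[
\EE_\mu[\log B]\le\EE_\mu[L(\theta,v)]\le\EE^*[L(\theta,d)].
\]
Since $T\le1$, we have $\log A(p,d)+L(\theta,d)+\log C(p,\theta)\le0$ everywhere. Taking expectations under $\PP^*$ proves the claim.

\medskip\noindent\emph{Step 3: The limit.}
Each update raises $J$ by the relative entropy of the target marginal with respect to the current one. By Step 2 these increments tend to zero. The total variation change in $T$ equals the distance between those two marginals, so by Pinsker's inequality it also tends to zero. Any limit point of the iteration therefore has all three marginals $\nu,\mu,\iota$. Conditional on $\theta$, each iterate is proportional to $A(p,d)\,C(p,\theta)\sum_{v\le d}B(\theta,v)$. This is TP$_2$ in $(p,d)$, and so is the limit.

\medskip\noindent\emph{Step 4: Removing positivity.}
Replace $\theta$ by the state $\theta'$ reached after $n$ steps of a Markov chain that moves from a state $j$ to each neighbor with probability $\varepsilon/\mu(\theta=j)$. For small $\varepsilon$ this tridiagonal kernel is TP$_2$, and it preserves the marginal of $\theta$. So $(\theta',v)$ is TP$_2$ and strictly positive. The event $\{\theta'\ge k\}$ has probability $s_k$, and $\mu(v\ge b\mid\theta)$ is nondecreasing in $\theta$. Hence the left side of \eqref{eq:cut} does not rise. Smooth $p$ in the same way, using as many steps as it has values. By Jensen's inequality the right side does not fall. Apply the positive case and take a limit point as $\varepsilon\to0$.
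\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Consider decompositions $m=\sum_pw_p+m'$ into segments and an admissible remainder, with $\sum_pp|w_p|+r(m')\le r(m)$. They form a nonempty compact set, so one of them minimizes $|m'|$. A sum of segments at the same price is a segment. It therefore suffices to show the following:
\begin{quote}
From any nonzero admissible $m$, one can remove segments with total revenue $\rho>0$ and leave an admissible $m'$ with $r(m')\le r(m)-\rho$.
\end{quote}
Normalize $|m|=1$, omit the superscript $m$, and put $\pi:=r(m)$ and $F:=m_l/(1-\beta)$. Let $p$ be the lowest value present in $m$. If $\pi=p$, then $m$ is itself a segment. So assume $\pi>p$. By (a), $Q_h/Q$ is nondecreasing where defined. Evaluating at an optimal price gives
\begin{equation}\label{eq:z}
zQ_h(z)\ge\beta\pi>\beta p\ge xQ_h(x)\qquad\text{for }x\le p .
\end{equation}
We also note that multiplying $m_l$ by a nonnegative nondecreasing function preserves (d), because it multiplies $Q_l$ by such a function.

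\medskip\noindent\emph{A way of removing $h$-consumers.}
Fix $b\in V$ with $b\le z$. Let $\Psi$ be the least concave function on $[0,1/b]$ that lies above $(0,0)$ and the points $(1/x,Q_h(x))$ for $x\in V$, $x\ge b$. Call such an $x$ a \emph{contact value} if $\Psi(1/x)=Q_h(x)$. Then $b$ is a contact value, and we count $\infty$ as one. Suppose that the smallest slope $\tau$ of $\Psi$ is positive.

Between consecutive contact values $x_1<x_2$, $\Psi$ has a constant slope $\sigma$, and $m_h([x_1,x_2))=\sigma(1/x_1-1/x_2)$. Define a measure $\omega_b$ on $[b,\infty)$ by setting $\omega_b:=m_h/\sigma$ on each $[x_1,x_2)$. The factor $1/\sigma$ is nonincreasing in the value and at most $1/\tau$. For $x\in V\cap[x_1,x_2)$,
\[
\omega_b([x,\infty))=\frac1x-\frac{\Psi(1/x)-Q_h(x)}{\sigma}.
\]
Thus, for $0\le\rho\le\tau$ and $x\in V$ with $x\ge b$,
\begin{equation}\label{eq:omega}
\omega_b([x,\infty))\le\frac1x,\qquad Q_h(x)-\rho\,\omega_b([x,\infty))\le\Psi(1/x)-\frac\rho x ,
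\end{equation}
with equality in both at contact values.

We need two bounds on $\Psi$. First, (c) gives $\Psi(y)\le zQ_h(z)\,y$. So $z$ is a contact value, and by \eqref{eq:omega},
\begin{equation}\label{eq:keep}
z\text{ maximizes }x\,(m_h-\rho\,\omega_b)([x,\infty))\text{ over }x\ge b .
\end{equation}
Second, let $\Gamma(s)$ be the mass of $h$-consumers among the mass $s$ of consumers with the highest values. Split ties proportionally, and set $\Gamma(s)=\beta$ for $s\ge1$. Then $\Gamma$ is nondecreasing and $1$-Lipschitz, and it is concave by (a). Since $Q_h(x)=\Gamma(Q(x))\le\Gamma(\pi/x)$, we obtain
\begin{equation}\label{eq:Psi}
\Psi(1/x)\le\Gamma(\pi/x)\le Q_h(x)+\frac\pi x-Q(x)=\frac\pi x-Q_l(x).
\end{equation}
In particular, every optimal price $x\ge b$ of $m$ is a contact value.

\medskip\noindent\textbf{Case 1:} (b) holds with equality at some $b\in V$ with $\beta b>p$.

Let $\rho:=\sum_{v<\beta b}vF(\{v\})$ and $N:=F([\beta b,\infty))$. By (a), $m_l(p)>0$, so $\rho>0$. The equality reads $bQ_h(b)=\rho+\beta bN$.

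Condition (b) extends from $V$ to all positive numbers, since $Q_h$ is a left-continuous step function and $\sum_v\min\{v/x,\beta\}F(\{v\})$ is nonincreasing in $x$. Theorem~\ref{thm:eff}(i) therefore splits $m$ into segments $w_v$ of mass $F(\{v\})$, in which all $l$-consumers have value $v$. Each satisfies $Q_h^{w_v}(b)\le\min\{v/b,\beta\}|w_v|$, and equality in (b) forces equality for every $v$. Hence the segments with $v<\beta b$ contain all $h$-consumers with values below $b$.

If $N=0$, these segments exhaust $m$ and earn $\rho=bQ_h(b)\le\pi$, so we are done. Assume $N>0$. Then $b\le z$. Indeed, if $z<b$, then
\[
zQ_h(z)\ge bQ_h(b)=\sum_v\min\{v,\beta b\}F(\{v\})>\sum_v\min\{v,\beta z\}F(\{v\}),
\]
contrary to (b). The concave function $\psi(y):=\sum_v\min\{vy,\beta\}F(\{v\})$ lies above $\Psi$ by (b), and meets it at $1/b$. So $\tau$ is at least the left derivative of $\psi$ at $1/b$, which is at least $\rho$.

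In each $w_v$ with $v<\beta b$, replace the $h$-consumers at or above $b$ by $v|w_v|\,\omega_b$. This has the same mass, and by \eqref{eq:omega} the result is still a segment. Remove these segments, which earn $\rho$ in total. The remainder has mass $N$, with
\[
m_l'=m_l|_{[\beta b,\infty)},\qquad m_h'=m_h|_{[b,\infty)}-\rho\,\omega_b .
\]
We check that it is admissible. Condition (a) holds because $m_h'$ is $m_h$ times a nondecreasing factor that vanishes below $b$, while $m_l'=m_l$ on $[b,\infty)$. Condition (b) is an equality at $x\le b$. At $x\ge b$ it says that $Q_h^{m'}(x)\le\psi(1/x)-\rho/x$, which follows from \eqref{eq:omega}. Condition (c) follows from \eqref{eq:keep}, as no $h$-consumer remains below $b$. Truncation preserves (d).

It remains to bound $r(m')$. For $x\ge b$, \eqref{eq:omega} and \eqref{eq:Psi} give $xQ^{m'}(x)\le\pi-\rho$. For $x<\beta b$, we have $xQ^{m'}(x)\le\beta bN\le bQ^{m'}(b)$. Finally, let $x\in V\cap[\beta b,b)$, so that $v_0<x<b\le z$. By (d) and Bernoulli's inequality,
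\[
Q^{m'}(x)-Q^{m'}(b)=Q_l(x)-Q_l(b)\le\big(1-(x/b)^\eta\big)Q_l(x)\le\eta\,(1-x/b)\,Q_l(x).
\]
Here $Q^{m'}(x)=\beta N+Q_l(x)$ and $Q_l(x)\le(1-\beta)N$, so $Q_l(x)\le(1-\beta)Q^{m'}(x)$. Since $(1-\beta)\eta\le1$, it follows that $xQ^{m'}(x)\le bQ^{m'}(b)$. Thus $r(m')\le\pi-\rho$.

\medskip\noindent\textbf{Case 2:} (b) is strict at every $b\in V$ with $\beta b>p$.

Let $u$ be the lowest value of an $h$-consumer. Then $u\le z$ by (c), and (b) at $u$ implies $p\ge\beta u$. Since $m_h(u)>0$, the measure $\omega_u$ is well defined. We build two pairs of measures of total mass one, and then mix them to obtain the share $\beta$.

The pair $w^A$ consists of $(p/\pi)m$ and an additional mass $1-p/\pi$ at the value $p$, split between the groups in the same proportions as $m$ is at $p$. By (a), its $h$-mass is at most $\beta$. For $x>p$ we have $Q^{w^A}(x)=(p/\pi)Q(x)$.

The pair $w^B$ has $h$-part $p\,\omega_u$, of mass $p/u\ge\beta$. Its $l$-part is carried by $[p,\infty)$, has mass $1-p/u$, and satisfies
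\[
Q_l^{w^B}(x)=\Big(\frac p\pi Q(x)-\frac pu\Big)^+\qquad\text{for }x>p .
\]
This $l$-part lies below $u$, where $m$ has only $l$-consumers. Apart from extra mass at $p$, it takes a fraction $p/\pi$ of $m_l$ up to some value, at most that fraction there, and nothing thereafter. For $p<x\le u$ we have $Q^{w^B}(x)=\max\{(p/\pi)Q(x),\ p/u\}$.

By these formulas, \eqref{eq:omega} and \eqref{eq:Psi}, both pairs satisfy $xQ^w(x)\le p$ for all $x\in V$, with equality at every optimal price of $m$. Choose $\lambda\in[0,1]$ so that $w:=\lambda w^A+(1-\lambda)w^B$ has $h$-mass $\beta$. Then $w$ is a segment at price $p$. Since $V$ is finite, for small $\varepsilon>0$ the pair $m':=m-\varepsilon w$ is a market with $r(m')=\pi-\varepsilon p$.

We check that $m'$ is admissible for small $\varepsilon$. In (a), strict inequalities persist and a zero left side stays zero. In the remaining case all four masses are positive, so $u\le v<v'$. Let $\xi_A$ be the density of $\lambda w^A$ with respect to $m$, which is common to both groups. Let $\xi_B$ be the density of $(1-\lambda)w_h^B$ with respect to $m_h$. Both are nonincreasing. At $v$ and $v'$, the ratio $m_h/m_l$ is multiplied by
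\[
1-\frac{\varepsilon\,\xi_B}{1-\varepsilon\,\xi_A},
\]
which is nondecreasing in the value. So (a) holds.

Condition (b) holds by continuity if $\beta b>p$. If $\beta b\le p$, it reduces to $Q_h^{m'}(b)\le\beta|m'|$, which is true. Condition (c) holds for $m-\varepsilon w^A$ by \eqref{eq:z}, and for $m-\varepsilon w^B$ by \eqref{eq:keep}. It therefore holds for their mixture $m'$. Finally, $w$ takes a nonincreasing fraction of $m_l$, so (d) is preserved.
\end{proof}

\subsection{Proofs for the Extensions}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The function $\overline R$ is concave and nonnegative, hence nondecreasing. Also $R(t)\le\overline R(t)\le\min\{t,r^\star\}$, and $R(t)/t\to1$ as $t\to0$. So the right derivative of $\overline R$ is the survival function of a distribution $G^\star$ on $(0,\infty)$ with mean $r^\star$, and $\overline R=M_{G^\star}$. Since $R$ is upper semicontinuous, $\overline R$ is affine near any point where it exceeds $R$. Thus $G^\star$ is carried by $\{\overline R=R\}$.

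Necessity of \eqref{eq:C} is Lemma~\ref{lem:nec}. For sufficiency, note that \eqref{eq:C} and $R\le\overline R$ give \eqref{eq:G} for $G^\star$. It is then enough to show that, for any $G$, the variables in Lemma~\ref{lem:ceil} satisfy
\begin{equation}\label{eq:contact}
v\ge p\quad\text{almost surely on the event }\{M_G(p)=R(p)\}.
\end{equation}
Let $S:=\{x>0:M_G(x)=R(x)\}$. For $x\in S$ we have $\PP[d\ge x]=M_G(x)/x=\PP[v\ge x]$. Since $v\le d$, the events $\{d\ge x\}$ and $\{v\ge x\}$ agree almost surely. Choose a countable $S_0\subseteq S$ such that each point of $S$ lies in $S_0$ or is an increasing limit of points of $S_0$. Because $d\ge p$, almost surely $v\ge x$ for every $x\in S_0$ with $x\le p$. This proves \eqref{eq:contact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
Put $\kappa:=\alpha\gamma$.

(i) Normalize $\EE[v\mid l]=1$, and let $H(t):=R_2(t/\alpha)=te^{-t/\kappa}$. Condition \eqref{eq:two} reads $H(t)\le1-e^{-t}$. Expanding at zero shows that efficiency requires $\kappa\le2$.

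Suppose $\kappa\le2$, and let $M$ be the least concave majorant of $\max\{H,R\}$. We have $H(t)\le\min\{t,r^\star\}$. So, as in the previous proof, $M=M_G$ for a distribution $G$ with mean $r^\star$ that is carried by $\{M=H\}\cup\{M=R\}$. It satisfies \eqref{eq:G}, so we may take $(p,d)$ from Lemma~\ref{lem:ceil}. If no $t$ has $M(t)=H(t)>R(t)$, then \eqref{eq:contact} finishes the proof.

Otherwise let $t_1$ be the supremum of such $t$. Since $M$ is nondecreasing, $t_1\le\kappa$, so $H$ is concave on $[0,t_1]$. The ratio $R/H$ is a mixture of exponential functions, hence convex, and it tends to $1$ at zero. So $H\ge R$ on $[0,t_1]$. As $M$ touches $H$ at $t_1$, it is differentiable there with the same slope. Replacing $M$ by $H$ on $[0,t_1]$ thus gives a concave majorant, and hence $M=H$ on that interval. It follows that $G$ has density
\[
g(t)=-H''(t)=\kappa^{-1}(2-t/\kappa)\,e^{-t/\kappa}
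\]
on $(0,t_1]$. By \eqref{eq:contact}, $v\ge p$ almost surely on $\{p>t_1\}$.

For $x\le t_1/\alpha$, the identity $M(\alpha x)=H(\alpha x)$ gives
\[
\PP[v\ge x,\ \theta=h]\le\PP[d\ge x,\ \theta=h]\le\EE[\min\{\alpha,p/x\}]=\PP[v\ge x,\ \theta=h].
\]
Both inequalities are therefore equalities. The first, applied to rational $x$, shows that $h$-consumers with $p\le t_1$ also have $v\ge p$. The second gives $\PP[d\ge x,\ \theta=h\mid p]=\min\{\alpha,p/x\}$. Hence, for almost every $p\le t_1$,
\[
\PP[d\le x\mid p,l]=j_x(p):=\min\Big\{1,\frac{(1-p/x)^+}{1-\alpha}\Big\}.
\]
This also holds for $x>t_1/\alpha$, because both sides already equal one at $x=t_1/\alpha$.

It remains to apply Lemma~\ref{lem:hall} to group $l$. Fix $x$, and for $a\le x$ let
\[
\Phi(a):=F_l([a,x])-\PP[p\ge a,\ d\le x\mid l].
\]
Then $\Phi(0)\ge0$ because $v\le d$. Also $\Phi(a)\ge0$ for $a\ge t_1$, because those consumers have $p\le v\le d$. Finally, $\Phi(x)=0$. On $(0,\min\{t_1,x\})$,
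\[
\Phi'(a)=e^{-a}\big(e^ag(a)j_x(a)-1\big).
\]
The function $e^ag(a)j_x(a)$ is log-concave there, and equals $2/\kappa\ge1$ at zero. So $\Phi'$ changes sign at most once, from positive to negative, and $\Phi$ is smallest at an endpoint of that interval. Thus $\Phi\ge0$. Reassigning values in group $l$ gives an efficient implementable rule with profit $r^\star$.

(ii) Here $D_h(b)=D_l(b/\gamma)$. If $\kappa\le1$, then $R_2(b)\le\alpha bD_l(\alpha b)\le R(\alpha b)$, and Theorem~\ref{thm:many} applies. If $\kappa>1$, fix $c\in(1/\kappa,1)$. With $t=\alpha b$, condition \eqref{eq:two} would imply
\[
F_l([0,t/\kappa])\ge\frac1t\int_0^tF_l([0,y])\,dy\ge(1-c)\,F_l([0,ct]).
\]
For a lognormal distribution, $F_l([0,t/\kappa])/F_l([0,ct])\to0$ as $t\to0$. So \eqref{eq:two} fails and efficiency is not attainable.
\end{proof}

\end{document}
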